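# How Much Can a Local Solver Accelerate Feasible Descent? Tight Bounds for Monotone Problems on a Bounded Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible descent framework of Ferris, Kanzow and Munson accepts the step of a local solver if it reduces a Fischer–Burmeister merit function by a fixed factor, and takes a projected gradient step otherwise. We determine the best complexity that a choice of local solver can achieve. The solver may be randomized, use derivatives of all orders and compute without limit. Each call may make a bounded number of extra evaluations and pass a bounded number of bits to the next call. Consider monotone problems on a fixed bounded box in $\mathbb R^n$ whose derivatives up to order $p$ are uniformly bounded and Lipschitz. The optimal worst-case expected number of iterations to reach residual $\varepsilon$ is $\Theta(\varepsilon^{-\min\{4,n/(p+1)\}})$. For convex programs it is $\Theta(\varepsilon^{-\min\{3,n/(p+1)\}})$. In particular, if $n\ge4(p+1)$, no such solver improves on the worst-case order of the gradient steps alone.

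**Key words.** Mixed complementarity problems – feasible descent methods – lower bounds – oracle complexity

## 1. Introduction

A common way to globalize a fast local method is to test its step against a merit function and to fall back on a gradient step when the test fails. Ferris, Kanzow and Munson [6] developed this idea for mixed complementarity problems and applied it to the PATH solver. Their theory leaves the local method, called Algorithm A, almost unspecified. One may therefore hope that a well-chosen Algorithm A also gives a good global rate. The purpose of this paper is to find out how much can be gained from this freedom.

We first recall the setting. Let $[l,u]\subset\mathbb R^n$ be a bounded box with $l_i<u_i$. The mixed complementarity problem asks for $x^*\in[l,u]$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in[l,u]$. It is equivalent to $\Phi(x)=0$, where, following Fischer [7] and Billups [1],
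$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \Phi_i(x):=\phi\big(x_i-l_i,\phi(u_i-x_i,-F_i(x))\big).$$
The merit function is $\Psi:=\frac12\|\Phi\|^2$.

Fix an integer $p\ge1$ and $L>0$. Let $\mathcal M$ be the class of mappings $F$ that are $C^p$ near $[l,u]$ and satisfy the following on $[l,u]$: $F$ is monotone, its derivatives of orders $0,\dots,p$ are bounded by $L$, and its $p$th derivative is $L$-Lipschitz. Let $\mathcal C\subset\mathcal M$ consist of the gradients of convex functions.

Several complexity results are related to ours. Ueda and Yamashita [14] showed that a Levenberg–Marquardt method finds an $\varepsilon$-stationary point of a complementarity merit function in $O(\varepsilon^{-2})$ iterations, with a logarithmic bound for uniform P-functions. Cartis, Gould and Toint [4] gave lower bounds for steepest descent and for a class of second-order methods on general nonconvex functions. Those examples are not merit functions of monotone problems. Restrictions on memory in oracle complexity were studied by Woodworth and Srebro [15] and by Blanchard [2], among others. We know of no earlier bound that is tight over all choices of Algorithm A.

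A useful benchmark is the extragradient method, which reaches natural residual $\varepsilon$ on $\mathcal M$ in $O(\varepsilon^{-2})$ iterations; see Cai, Oikonomou and Zheng [3]. We show that, for $n\ge4(p+1)$, the framework needs order $\varepsilon^{-4}$ iterations for every Algorithm A of bounded budget, in the sense of Section 3. This includes Newton steps, steps based on higher-order Taylor models, and any fixed number of extragradient steps. The hard problems depend on $\varepsilon$. They are strongly monotone, so the global and superlinear convergence theorems of [6] apply to them.

Section 2 collects estimates for $\Psi$. Section 3 states the framework and proves the upper bounds. Section 4 constructs the hard problems. The main construction couples $p$ rotations like a train of gears, which forces a very long gradient path while keeping $p+1$ derivatives bounded. Section 5 shows that Algorithm A cannot shorten this path and derives the main result, Theorem 4.

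Throughout, $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ is the projection onto $[l,u]$, and $R(x):=x-[x-F(x)]_+$ is the natural residual. Positive constants $c,C$ may change from line to line. They may depend on the box (hence on $n$), on $p$ and $L$, and on the parameters of the framework. They never depend on $F$, $\varepsilon$ or Algorithm A. We write $X\asymp Y$ for $cY\le X\le CY$.

## 2. Estimates for the Merit Function

We begin with one component and drop its index. For $\xi\in[l,u]$ put
$$a:=\xi-l,\qquad a':=u-\xi,\qquad \varphi(\xi,b):=\phi(a,\phi(a',-b)).$$
Let $v$ and $g$ be the partial derivatives of the $C^1$ function $\frac12\varphi^2$ with respect to $\xi$ and $b$. The natural residual is $R=\min\{a,b\}$ for $b\ge0$ and $R=-\min\{a',|b|\}$ for $b<0$. The first estimate below is a box version of a comparison due to Tseng [13].

**Lemma 1.** *The function $\varphi$ is $4$-Lipschitz in $b$. For $|b|\le L$ the following statements hold:*

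*(a) $|R|/2\le|\varphi|\le2|R|$, and $v$ and $g$ lie between $0$ and $8R$.*

*(b) $vg\ge c\varphi^4$.*

*(c) $|g-R|\le C(|v|+\sqrt{vg})$.*

*(d) If $b>0$ and $a\ge1$, or $b<0$ and $a'\ge1$, then $|\varphi|\ge|b|-2b^2$. If $a,a'\ge1>|b|$, then $\varphi=-b+O(b^2)$, $g=b+O(b^2)$ and $v=O(|b|^3)$.*

*(e) $v$ and $g$ are Lipschitz functions of $(\xi,b)$.*

*Proof.* For $a,t\ge0$ we have $\frac12\min\{a,t\}\le-\phi(a,t)\le\min\{a,t\}$. For $a\ge0\ge t$ we have $|t|\le\phi(a,t)\le2|t|$. From now on let $t:=\phi(a',-b)$. Then $b\le t\le2b$ if $b\ge0$, and $|R|/2\le-t\le|R|$ if $b<0$. Hence $-\varphi$ lies between $R/2$ and $2R$.

The function $\varphi$ is smooth except at $(l,0)$ and $(u,0)$. Elsewhere put $(A_1,A_2):=-\nabla\phi(a,t)$ and $(B_1,B_2):=-\nabla\phi(a',-b)$. Then $A_1,B_1\in[0,1]$, $A_2,B_2\in[0,2]$, and
$$-\partial_\xi\varphi=A_1+A_2B_1,\qquad-\partial_b\varphi=A_2B_2 .$$
This proves (a) and the Lipschitz bound in $b$. In (b)–(d) we may assume $b\ne0$.

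(b) Direct expansion gives
$$A_1A_2=\frac{\varphi^2}{2(a^2+t^2)},\qquad B_1B_2=\frac{t^2}{2(a'^2+b^2)}.$$
If $b>0$, then $B_2\ge1$ and so $vg\ge\varphi^2A_1A_2$. If $b<0$, then $A_2\ge1$ and so $vg\ge\varphi^2B_1B_2$, while $|t|\ge|\varphi|/2$. Both denominators are bounded above.

(c) Let $\bar a:=\min\{a,a'\}$, and suppose first that $|b|<\bar a$. Then $R=b$ and $|b|/2\le|t|\le2|b|$. It follows that $A_1\asymp b^2/a^2$ and $B_1\asymp b^2/a'^2$. Moreover, $A_2$ and $B_2$ are bounded away from zero and equal $1+O(|b|/\bar a)$. Therefore
$$\varphi=-b+O(b^2/\bar a),\quad g=b+O(b^2/\bar a),\quad|g|\asymp|b|,\quad|v|\asymp|b|^3/\bar a^2,\tag{1}$$
and $|g-R|\le C\sqrt{vg}$.

Now suppose that $|b|\ge\bar a$. If $a\le2|t|$, then $A_1\ge1-2/\sqrt5$. If $a>2|t|$, then $A_2\ge1-1/\sqrt5$. In this case $a'\le|b|$, since otherwise $a>2|t|\ge|b|$ and $\bar a>|b|$. Hence $B_1\ge1-1/\sqrt2$. In both cases $|v|\ge c|R|$, and (c) follows from (a).

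(d) In the two cases we have, respectively, $|\varphi|\ge t-t^2/2\ge b-2b^2$ and $|\varphi|\ge|t|\ge|b|-b^2/2$. The remaining assertions are contained in (1).

(e) Let $d$ be the distance from $(\xi,b)$ to the two singular points. We have $\|(a',b)\|\ge d$. Also $\|(a,t)\|\ge cd$, because either $a\ge(u-l)/2$, or $a'\ge(u-l)/2$ and then $|t|\ge c|b|$. The chain rule gives $\|\nabla^2\varphi\|\le C/d$, while $|\varphi|\le2d$. Thus the $C^1$ function $\varphi^2$ has a bounded Hessian away from two points, and its gradient is Lipschitz. □

Let $v(x)$ and $g(x)$ be the vectors obtained by evaluating $v$ and $g$ at the pairs $(x_i,F_i(x))$. Pairing $\nabla\Psi$ with $g$ is a standard device in stationary point results [5,6]. Lemma 1 and monotonicity immediately give the following quantitative form.

**Proposition 1.** *For $F\in\mathcal M$, the gradient $\nabla\Psi=v+F'^Tg$ is $C$-Lipschitz on $[l,u]$. For $x\in[l,u]$, the points $x-g/8$ and $x-v/8$ are feasible, and*
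$$\Xi:=\langle g,\nabla\Psi\rangle=\langle v,g\rangle+\langle g,F'g\rangle\ge c\|\Phi\|^4,\tag{2}$$
*where both summands are nonnegative.*

In particular, every stationary point of $\Psi$ on $[l,u]$ is a solution.

## 3. Algorithmic Framework and Upper Bounds

We restate the method of [6], with fixed parameters $s>0$ and $\beta,\sigma,\gamma\in(0,1)$.

**Algorithm 1.** *Starting from $x^0\in[l,u]$, do the following for $k=0,1,\dots$*

*(S.1) Stop if $x^k$ is stationary for $\Psi$ on $[l,u]$.*

*(S.2) Call Algorithm A. It either fails or returns a point $\hat x\in[l,u]$.*

*(S.3) If a point is returned and*
$$\Psi(\hat x)\le\gamma\Psi(x^k),\tag{3}$$
*set $x^{k+1}:=\hat x$.*

*(S.4) Otherwise set $x^{k+1}:=[x^k-t\nabla\Psi(x^k)]_+$, with the largest $t\in\{s,s\beta,s\beta^2,\dots\}$ for which $\Psi(x^{k+1})\le\Psi(x^k)+\sigma\langle\nabla\Psi(x^k),x^{k+1}-x^k\rangle$.*

Let $T_\varepsilon$ be the first $k$ with $\|\Phi(x^k)\|\le\varepsilon$. A lower bound on $T_\varepsilon$ needs some restriction on Algorithm A, which could otherwise return a solution at once.

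**Definition 1.** An *evaluation* returns the value and all existing derivatives of $F$ at a point. Algorithm A has *budget $m$* if each call learns about $F$ only through

- all iterates and trial points of (S.4) generated so far, with evaluations at these points;
- at most $m$ further evaluations at adaptively chosen points;
- a string of $m$ bits left by the preceding call.

Its decisions may be arbitrary Borel functions of this information, of $k$ and $\varepsilon$, and of a random seed of unlimited length shared by all calls.

For example, the Josephy–Newton method [9], which solves the problem linearized at $x^k$, has budget $0$. The bits allow for a warm start from the preceding basis.

Our first theorem does not restrict Algorithm A at all.

**Theorem 1.** *For every Algorithm A, every $x^0\in[l,u]$ and every $\varepsilon\in(0,1)$, we have $T_\varepsilon\le C\varepsilon^{-4}$ if $F\in\mathcal M$, and $T_\varepsilon\le C\varepsilon^{-3}$ if $F\in\mathcal C$.*

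*Proof.* Call the iterates with $\rho<\|\Phi\|\le\rho/\sqrt\gamma$ the *band* at level $\rho$. They are consecutive, and a step satisfying (3) leaves the band. Since $\|\Phi\|\le C$, it suffices to bound the number of gradient steps within a band by $C\rho^{-4}$, respectively $C\rho^{-3}$, and to sum over $\rho=\varepsilon\gamma^{-j/2}$.

Consider a gradient step $\Delta$ from $x$ with stepsize $t$. It minimizes $\langle\nabla\Psi,d\rangle+\|d\|^2/(2t)$ over all feasible displacements $d$, and $\langle\nabla\Psi,\Delta\rangle\le-\|\Delta\|^2/t$. As $\nabla\Psi$ is Lipschitz, $t\ge t_0$ for a constant $t_0>0$.

Compare $\Delta$ with $d=-\lambda\|\Phi\|^2g$, where $\lambda$ is a small constant. By Proposition 1, $d$ is feasible and
$$\langle\nabla\Psi,\Delta\rangle\le(-c\lambda+C\lambda^2)\|\Phi\|^6 .$$
Thus $\Psi$ decreases by at least $c\rho^6$. Since $\Psi\le C\rho^2$ in the band, the first bound follows.

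Now let $F=\nabla V$ with $V$ convex. We use the forward–backward envelope of Patrinos and Bemporad [12],
$$E(x):=V(x)+\min_{y\in[l,u]}\big\{\langle F(x),y-x\rangle+\tfrac12\|y-x\|^2\big\}.$$
The minimizer is $y=x-R$, so $\nabla E=(I-F')R$, which is $C$-Lipschitz. For a solution $x^*$, the projection inequality gives
$$0\le V(x)-V(x^*)\le\langle F,x-x^*\rangle\le\langle F,R\rangle+\langle R,x-R-x^*\rangle\le C\|R\|.$$
Consequently $|E(x)-V(x^*)|\le C\|\Phi(x)\|$.

Since $F'$ is symmetric and positive semidefinite, $\|F'g\|^2\le L\Xi$. Feasibility of $x-v/8$ and nonexpansiveness of the projection give
$$\min\{t_0,\tfrac18\}\|v\|\le\|x-[x-tv]_+\|\le\|\Delta\|+s\|F'g\|.$$
Using Lemma 1(c) and $\nabla E-g=(I-F')(R-g)-F'g$, we obtain
$$\|\nabla\Psi\|+\|\nabla E-g\|\le C(\|\Delta\|+\sqrt\Xi).\tag{4}$$

Write $\Delta=-t\nabla\Psi+\zeta$, so that $\|\zeta\|\le s\|\nabla\Psi\|$. If $g_i\zeta_i>0$, then component $i$ has been projected onto the bound towards which $-g_i$ points. In that case $|g_i|\le8|\Delta_i|$. Hence
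$$\langle g,\Delta\rangle\le-t_0\Xi+C\|\Delta\|\,\|\nabla\Psi\|.$$
Together with (4) and Young's inequality, this yields
$$E(x+\Delta)-E(x)\le-\tfrac12t_0\Xi+C\|\Delta\|^2 .$$
The step reduces $\Psi$ by at least $\sigma\|\Delta\|^2/s$. For a large constant $C_1$, it therefore reduces $E+C_1\Psi$ by at least $t_0\Xi/2\ge c\rho^4$. Within the band, this function differs from $V(x^*)$ by at most $C\rho$. The second bound follows. □

In low dimension, a suitable Algorithm A does better.

**Theorem 2.** *There is an Algorithm A of budget $2$ such that $\mathbb E\,T_\varepsilon\le C\varepsilon^{-n/(p+1)}$ for all $F\in\mathcal M$, $x^0\in[l,u]$ and $\varepsilon\in(0,1)$. It is locally superlinearly convergent at strongly regular solutions, as required in [6].*

*Proof.* Algorithm A first evaluates $F$ at a Josephy–Newton point nearest to $x^k$, and returns this point if it satisfies (3). Near a strongly regular solution this step is superlinear [9] and satisfies (3) by [6, proof of Theorem 5].

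Otherwise, Algorithm A draws $y$ uniformly from $[l,u]$ and forms the Taylor polynomial of $F$ of degree $p$ at $y$. Let $\tilde\Phi$ be the operator $\Phi$ for this polynomial, and define $\varrho$ by $8L\varrho^{p+1}=\sqrt\gamma\,\|\Phi(x^k)\|$. The algorithm returns a minimizer $\hat x$ of $\|\tilde\Phi\|$ over the feasible points within distance $\varrho$ of $y$. All ties are broken lexicographically.

On this set $\|\Phi-\tilde\Phi\|\le4L\varrho^{p+1}$ by Lemma 1. If the set contains a solution, then $\|\Phi(\hat x)\|\le8L\varrho^{p+1}$, and (3) holds. A solution exists because the box is compact, so this event has probability at least $c\varrho^n$. The expected time spent in the band at level $\rho$ is thus at most $C\rho^{-n/(p+1)}$. Summation over the bands completes the proof. □

## 4. Hard Families of Problems

Since $\phi$ is positively homogeneous, Algorithm 1 commutes with translations of $x$ and with a common rescaling of $x$ and $F$. Such a change alters $L$ and $\varepsilon$ only by constant factors. As $L>0$ is arbitrary, we may assume that $[-7,7]^n\subset[l,u]$. We fix $\eta\in(0,1/500]$ with
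$$(1-3\eta)^2>\gamma(1+4\eta)^2.\tag{5}$$

Our mappings have size about $\delta$, where $\delta\to0$. If $\|x\|_\infty\le6$ and $\|F(x)\|+\|F'(x)\|=O(\delta)$, then Lemma 1(d) gives
$$\|\Phi\|=(1+O(\delta))\|F\|,\qquad\nabla\Psi=F'^TF+O(\delta^3).\tag{6}$$

To conceal the solution, we replace the radial unit field by a field that is locally constant outside finitely many slabs. This is the standard approximation of a ball by a zonotope. Fix an odd nondecreasing $C^\infty$ function $S$ with $S(t)=1$ for $t\ge1$.

**Lemma 2.** *In every dimension and for every $\kappa>0$, there are finitely many unit vectors $a_j$, weights $\lambda_j\ge0$ and a number $\Gamma\ge1$ such that*
$$H(z):=\sum_j\lambda_jS(\langle a_j,z\rangle)a_j\quad\text{satisfies}\quad\Big\|H(z)-\frac z{\|z\|}\Big\|\le\kappa\ \text{ for }\|z\|\ge\Gamma.$$
*The field $H$ is the gradient of a convex function, and its derivatives of each order are bounded.*

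*Proof.* Normalize the invariant measure on the unit sphere so that $\int\operatorname{sign}\langle a,e\rangle\,a\,da=e$ for unit vectors $e$. Partition the sphere into cells of diameter at most $1/\Gamma$. Choose $a_j$ in the $j$th cell, and let $\lambda_j$ be the measure of that cell.

Let $\|z\|\ge\Gamma$ and $e=z/\|z\|$. For $a$ in the $j$th cell, $S(\langle a_j,z\rangle)=\operatorname{sign}\langle a,e\rangle$ unless $|\langle a,e\rangle|\le2/\Gamma$. The error is thus at most $C/\Gamma$ plus twice the measure of this exceptional set. It tends to zero uniformly in $e$ as $\Gamma\to\infty$. The last assertion is clear. □

**Definition 2.** Let $F_{\delta,\theta}\in\mathcal M$ be strongly monotone on $[l,u]$ and $C^\infty$ on $\mathbb R^n$, for all small $\delta>0$ and all $\theta$ in a cube $Y=[-\theta_0,\theta_0]^n$. Put $w:=W\delta^{1/(p+1)}$. We call this family *hard of order $\nu$* if the following hold:

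**(H1)** $F_{\delta,\theta}(x)$ depends on $\theta$ only through the numbers $S(\langle a_j,x-\theta\rangle/w)$, for certain unit vectors $a_1,\dots,a_N$.

**(H2)** On $[l,u]$ we have $\|F\|\le C\delta$. Moreover, $x_iF_i(x)>0$ if $|x_i|\ge6$, and $\|F(x)\|\ge(1-2\eta)\delta$ if $\|x-\theta\|_\infty>\Gamma w$.

**(H3)** There are nonempty open sets $X_0\subset[l,u]$ and $\Omega\supset X_0$, with $\overline\Omega\cap Y=\emptyset$, such that $F$ is independent of $\theta$ on $\Omega$. For $x^0\in X_0$ we have $\|\Phi(x^0)\|\le(1+4\eta)\delta$, and the first $c\delta^{-\nu}$ steps (S.4) from $x^0$, including their trial points, stay in $\Omega$.

Here $\theta_0,W>0$, $\Gamma\ge1$, the vectors $a_j$ and the sets $X_0,\Omega$ are independent of $\delta$ and $\theta$.

**Proposition 2.** *For every $n$, the class $\mathcal C$ contains a hard family of order $3$.*

*Proof.* Take $H$ from Lemma 2 with $\kappa:=\min\{\eta,1/\operatorname{diam}[l,u]\}$, and put
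$$F(x):=\delta H((x-\theta)/w)+\delta^2x .$$
This is the gradient of a strongly convex function. Its derivatives of orders $0,\dots,p+1$ are bounded on the box by $C(W^{-p-1}+\delta^2)$. Hence $F\in\mathcal C$ for large $W$ and small $\delta$. For $\theta_0\le1$, properties (H1) and (H2) follow from Lemma 2.

Choose a unit vector orthogonal to none of the $a_j$. Let $\Omega$ be a small ball around it, and take $\theta_0$ so small that all $\langle a_j,x-\theta\rangle$ are bounded away from zero on $\overline\Omega\times Y$. On $\Omega$ we then have $F(x)=\delta\bar H+\delta^2x$, with a fixed vector $\bar H$ of norm at most $1+\eta$. By (6), $\nabla\Psi=O(\delta^3)$ there. So (H3) holds with $X_0$ the concentric ball of half the radius. □

By Theorem 1, a family of order $4$ cannot consist of gradient fields. Spiral valleys are a classical source of long gradient trajectories [11], and repeated multiplication of frequencies occurs in Nesterov's Chebyshev–Rosenbrock function [8]. We use both ideas. The difficulty is to realize such a valley as the norm of a monotone mapping.

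Let $z=(z_1,\dots,z_p)\in(\mathbb R^2)^p$, $r:=\|z\|$ and $e:=z/r$. Let $J$ rotate each $z_j$ by $\pi/2$. For $0<\kappa\le\eta$ and $r>\kappa$, define the unit field
$$G(z):=c_re+\frac\kappa rJe,\qquad c_r:=\sqrt{1-\kappa^2/r^2}.$$

**Lemma 3.** *Let $r\ge1$. Then $G'^TG=0$ and $\langle d,G'd\rangle\ge\|d^\perp\|^2/(2r)$ for all $d$, where $d^\perp:=d-\langle d,G\rangle G$.*

*Proof.* The plane spanned by $e$ and $Je$ is invariant under $G'$. In this basis $G'$ has the matrix
$$\begin{pmatrix}\kappa^2/(r^3c_r)&-\kappa/r^2\\-\kappa/r^2&c_r/r\end{pmatrix},$$
which is $1/(rc_r)$ times the projector onto the line orthogonal to $G$. The orthogonal complement of the plane is also invariant, and there $G'=(c_r/r)I+(\kappa/r^2)J$. Both assertions follow. □

We now choose the length of the field. Let $\alpha_0:=r$, and let $\alpha_j$ be the polar angle of $z_j$ for $1\le j\le p$. Put
$$U(z):=16p^2\sum_{j=1}^p\big(\|z_j\|^2/r^2-1/p\big)^2 .$$
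Where $U\le4$, we have $\|z_j\|^2\ge r^2/(2p)$. In that region the gradients of $\alpha_0,\dots,\alpha_p,U$ are mutually orthogonal, and
$$\langle G,\nabla\alpha_0\rangle=c_r,\qquad\langle G,\nabla\alpha_j\rangle=\kappa/r^2\ \ (j\ge1),\qquad\langle G,\nabla U\rangle=0.\tag{7}$$
Also $\nabla U\ne0$ where $0<U\le4$, since the ratios $\|z_j\|^2/r^2$ define a submersion into the open simplex.

For a constant $K\ge1$ to be chosen, let
$$M:=\lfloor(K\delta)^{-1/p}\rfloor,\qquad h:=M^{-p},\qquad\mu:=\frac{\kappa h}{100p},\qquad\tau_j:=M\alpha_{j-1}-\alpha_j\quad(1\le j\le p).$$
For small $\delta$ we have $K\delta\le h\le2K\delta$. The phases $\tau_j$ are well defined modulo $2\pi$. For any choice of the angles,
$$r=h\alpha_p+\sum_{j=1}^pM^{-j}\tau_j.\tag{8}$$
Thus, if the phases are locked, $z_p$ must turn through an angle of order $1/h$ before $r$ changes by a constant.

Fix a smooth $\omega:\mathbb R^{2p}\to[0,1]$ that equals $1$ on $\{2.5\le r\le4.5,\ U\le3\}$ and is supported in $\{2<r<5,\ U<4\}$. Since $1-\omega$ is nonnegative and has a bounded Hessian, $\|\nabla\omega\|^2\le C(1-\omega)$. Define
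$$P:=\sum_{j=1}^p(M^{-j}+\mu/M)\sin\tau_j,\qquad f:=1+\eta\big(r-\omega P+\delta^{3/4}U\big).$$
With $q_j:=M^{1-j}(1-\cos\tau_j)$ and $Q_j:=q_j-\mu\cos\tau_j\ge-\mu$, identity (8) gives
$$\frac{\nabla f}\eta=(1-\omega)\nabla r+\omega\Big(h\nabla\alpha_p+\sum_jQ_j\frac{\nabla\tau_j}M\Big)-P\nabla\omega+\delta^{3/4}\nabla U.\tag{9}$$

**Lemma 4.** *For fixed $\kappa,K$ and small $\delta$, the Jacobian of $fG$ has positive definite symmetric part on the support of $\omega$.*

*Proof.* Put $Z_1:=1-\omega+\omega q_1\in[0,2]$ and $Z_2:=h+\sum_{j\ge2}q_j$. Then $\delta\le Z_2=o(1)$, $1-\omega\le Z_1$ and $q_1\le2Z_1$. Since $|P|\le2M^{-1}\sum_j\sqrt{2q_j}$, we have
$$\|P\nabla\omega\|\le C(Z_1+Z_2)/M.$$
By (7), $\langle G,\nabla\tau_j\rangle/M$ lies in $[\frac12,1]$ for $j=1$ and in $[\kappa/30,1]$ for $j\ge2$. Moreover, $h\langle G,\nabla\alpha_p\rangle-p\mu\ge\kappa h/40$. Hence (9) yields, for small $\delta$,
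$$\frac{\langle G,\nabla f\rangle}\eta\ge\frac{Z_1}2+\frac{\kappa\omega Z_2}{40}-\frac{C(Z_1+Z_2)}M\ge\frac{Z_1}3+\frac{\kappa Z_2}{50}>0.$$
It also yields $\|\nabla f\|/\eta\le2Z_1+CZ_2+C\delta^{3/4}$, so that
$$\|\nabla f\|^2\le\eta^2\big(16Z_1+o(1)Z_2\big)\le48\eta\,\langle G,\nabla f\rangle.$$
Let $d=\lambda G+d^\perp$. Using Lemma 3, $f\ge1$ and $r\le5$, we find
$$\begin{aligned}\langle d,(fG)'d\rangle&\ge\lambda^2\langle G,\nabla f\rangle-|\lambda|\,\|\nabla f\|\,\|d^\perp\|+\tfrac1{10}\|d^\perp\|^2\\&\ge(1-240\eta)\lambda^2\langle G,\nabla f\rangle+\tfrac1{20}\|d^\perp\|^2 .\end{aligned}$$
This is positive for $d\ne0$. □

We can now prove the main result of this section.

**Proposition 3.** *For $n\ge2p$, the class $\mathcal M$ contains a hard family of order $4$.*

*Proof.* Write $x=(z,y)$ and $\theta=(\theta^z,\theta^y)$, where $y\in\mathbb R^{n-2p}$. Take $H$ from Lemma 2 in dimension $2p$. Let $\chi=\chi(r)\in[0,1]$ be smooth, equal to $1$ for $r\le1$ and to $0$ for $r\ge2$. Define $F=(F^z,F^y)$ by
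$$\begin{aligned}F^z&:=\delta\big[(1-\chi)fG+\chi\big(H((z-\theta^z)/w)+\eta z\big)\big],\\F^y_i&:=\delta\big[\Lambda y_i+2\chi\,S((y_i-\theta^y_i)/w)\big].\end{aligned}\tag{10}$$
We choose the constants in this order: $\kappa$ small, $\Lambda\ge1$ large, $\theta_0\le1/\Lambda$ small, $K$ and $W$ large, and finally $\delta$ small. The constants $C$ and those in $O(\cdot)$ below are independent of $K$ and $W$. Those multiplying $\kappa$ are also independent of $\kappa$. Property (H1) is evident.

*Step 1: $F$ belongs to $\mathcal M$.* The derivatives of $P$ of order $k$ are $O(M^{k-1})$ on the support of $\omega$. So the derivatives of $F$ of orders $0,\dots,p+1$ are bounded on the box by
$$C(\delta+\delta M^p+\delta w^{-p-1})\le C(\delta+K^{-1}+W^{-p-1})\le L.$$

Consider the part of the box where $r\ge1$ and $z\notin\operatorname{supp}\omega$. There $fG$ differs from $e+\eta z$ by at most $C\kappa+o(1)$ in the $C^1$ norm, and the Jacobian of $e+\eta z$ is at least $\eta I$. For $r\ge1$ we also have $\|H((z-\theta^z)/w)-e\|\le2\kappa$. The term involving $\nabla\chi$ in $\partial_zF^z/\delta$ therefore has norm at most $C\kappa+o(1)$. Since $H'$ is positive semidefinite, the symmetric part of $\partial_zF^z$ is at least $\frac12\eta\delta I$ outside $\operatorname{supp}\omega$. On this support, Lemma 4 applies.

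Finally, $\partial_yF^y\succeq\Lambda\delta I$ and $\partial_yF^z=0$. The block $\partial_zF^y$ vanishes unless $1\le r\le2$, and it is $O(\delta)$ independently of $\Lambda$. For large $\Lambda$, the symmetric part of $F'$ is thus positive definite on the compact box, and $F$ is strongly monotone.

*Step 2: property (H2).* The bound $\|F\|\le C\delta$ is clear. For $r\ge2$ we have $\|F^z\|=\delta f\ge\delta$. For $1\le r\le2$, the comparison with $e+\eta z$ again gives $\|F^z\|\ge\delta$.

Let $r\le1$ and $\|x-\theta\|_\infty>\Gamma w$. If $\|z-\theta^z\|\ge\Gamma w$, then $\|F^z\|\ge(1-\kappa-\eta)\delta$. Otherwise $|y_i-\theta_i^y|>w$ for some $i$, and $|F_i^y|\ge(2-\Lambda\theta_0)\delta\ge\delta$.

The sign condition is immediate for $F^y$. For $F^z$ it follows from the comparison with $e+\eta z$.

*Step 3: property (H3).* Let $\Omega:=\{r>2\}$ and
$$X_0:=\{3.4<r<3.6,\ U<1,\ \Lambda\|y\|<\eta\},\qquad D:=\{3\le r\le4,\ U\le2,\ \Lambda\|y\|\le\eta\}.$$
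Near $D$ we have $\omega=1$, $\chi=0$ and $\|F\|+\|F'\|=O(\delta)$. By (6),
$$\|\Phi\|^2/\delta^2=(1+\eta r)^2+\Lambda^2\|y\|^2+o(1)\tag{11}$$
there. This proves the required bound on $\|\Phi(x^0)\|$.

We show by induction that the gradient iterates from $x^0\in X_0$ lie in $D$ for $k\le c\delta^{-4}$. A step or trial step from $D$ has length $O(\delta^2)$. It therefore stays near $D$, and the projection is inactive. Since $\Psi$ does not increase, (11) shows that the bound $r\le4$ is preserved. Lemma 1(d) gives $\partial_{y_i}\Psi=\delta^2\Lambda^2y_i(1+O(\delta))$, so no $|y_i|$ increases.

By (6) and Lemma 3, $\nabla_z\Psi=\delta^2f\nabla f+O(\delta^3)$. Follow the angles continuously along the steps, and put $\tilde t:=t\delta^2\eta f=O(\delta^2)$. Each of the functions $X=U,\ \alpha_p,\ \tau_j/M$ has bounded first and second derivatives near $D$. By (9), its increment in one step is
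$$\Delta X=-\tilde t\,\Big(\Big\langle\nabla X,\ h\nabla\alpha_p+\sum_iQ_i\frac{\nabla\tau_i}M+\delta^{3/4}\nabla U\Big\rangle+O(\delta)\Big).\tag{12}$$

For $X=U$, the expression in parentheses is $\delta^{3/4}\|\nabla U\|^2+O(\delta)$. It is positive where $1\le U\le2$, so the bound $U\le2$ is preserved.

For $X=\alpha_p$, it is $(h-Q_p/M)\|\nabla\alpha_p\|^2+O(\delta)\le Ch$. Hence
$$\Delta\alpha_p\ge-C\delta^2h.\tag{13}$$

For $X=\tau_j/M$, orthogonality of the $\nabla\alpha_i$ gives
$$\frac{\|\nabla\tau_j\|^2}{M^2}\ge\frac1{16},\qquad-\frac CM\le\frac{\langle\nabla\tau_i,\nabla\tau_j\rangle}{M^2}\le0\ \ (i\ne j),\qquad\langle\nabla\alpha_p,\nabla\tau_j\rangle\le0.$$
Suppose that $\tau_j$ is within $\sqrt\mu/2$ of a multiple of $2\pi$. Then $Q_j\le-\mu/2$. Since every $Q_i\ge-\mu$, the expression in parentheses in (12) is at most
$$-\mu/32+C\mu/M+C\delta .$$
As $\mu\ge\kappa K\delta/(100p)$, this is negative for large $K$ and small $\delta$. So $\tau_j$ increases in such a step. In every step, $|\Delta\tau_j|\le CM\delta^2\le C\delta<\sqrt\mu/2$. It follows that $\tau_j$ never crosses a multiple of $2\pi$ downwards, and so $\tau_j(z^k)\ge\tau_j(z^0)-2\pi$.

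Combining this with (8) and (13), we get
$$r(z^k)\ge r(z^0)-Ck\delta^2h^2-4\pi/M .$$
Since $h\le2K\delta$, the right-hand side is at least $3$ for $k\le c\delta^{-4}$, with $c$ depending on $K$. This completes the induction. □

## 5. Lower Bounds for the Framework

It remains to show that a call of Algorithm A is unlikely to locate $\theta$. Some care is needed, because an evaluation inside a slab can reveal a real number exactly.

**Lemma 5.** *Fix $\delta$, and let $\theta$ be uniform on $Y$ in a hard family. Suppose that a deterministic procedure makes at most $m$ evaluations of $F_{\delta,\theta}$ and returns $\hat x$. Then*
$$\operatorname{Prob}\big(\|\hat x-\theta\|_\infty\le\Gamma w\big)\le C\,3^{Nm}w^n .$$

*Proof.* We may assume that there are exactly $m$ evaluation points $y^1,\dots,y^m$. For each pair $(i,j)$, record whether $\langle a_j,y^i-\theta\rangle$ lies below, inside or above $[-w,w]$. There are at most $3^{Nm}$ such patterns. By (H1), the $i$th answer is determined by $y^i$, the pattern, and the numbers $\langle a_j,\theta\rangle$ for which $(i,j)$ is marked "inside".

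Fix a pattern, and let $Y'$ be the set of $\theta$ that produce it and satisfy $\|\hat x-\theta\|_\infty\le\Gamma w$. List the vectors $a_j$ of the pairs marked "inside" in order of increasing $i$, and append the $n$ coordinate vectors. Delete each vector that lies in the span of its predecessors. This leaves a basis $b_1,\dots,b_n$.

Let $\theta,\theta'\in Y'$ satisfy $\langle b_\ell,\theta-\theta'\rangle=0$ for all $\ell<k$. Suppose that $b_k$ was listed at evaluation $i$, where the output counts as evaluation $m+1$. All vectors listed at earlier evaluations lie in the span of $b_1,\dots,b_{k-1}$. By induction, the procedure receives the same first $i-1$ answers for $\theta$ and $\theta'$. It therefore chooses the same $i$th point, which gives $|\langle b_k,\theta-\theta'\rangle|\le2\Gamma w$.

Fubini's theorem in the coordinates $\langle b_k,\theta\rangle$ now yields
$$\operatorname{vol}Y'\le(2\Gamma w)^n/|\det(b_1,\dots,b_n)|.$$
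The bases come from a fixed finite set of vectors, so their determinants are bounded away from zero. Summing over the patterns proves the lemma. □

**Theorem 3.** *Let $(\mathcal F,\nu)$ be $(\mathcal M,4)$ or $(\mathcal C,3)$. There are constants $c,\varepsilon_0>0$, $C\ge1$ and a nonempty open set $X_0\subset[l,u]$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every $m\ge0$, every Algorithm A of budget $m$ and every $x^0\in X_0$, there is a strongly monotone $C^\infty$ mapping $F\in\mathcal F$ such that*
$$T_\varepsilon\ge c\min\big\{\varepsilon^{-\nu},\ C^{-m}\varepsilon^{-n/(p+1)}\big\}$$
*with probability at least $1/2$.*

*Proof.* If $n<2p$, then $n/(p+1)<3$, and the assertion for $\mathcal M$ follows from that for $\mathcal C$. In all other cases, Proposition 2 or 3 provides a hard family of order $\nu$. Put $\delta:=2\varepsilon$, and draw $\theta$ uniformly from $Y$.

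The sign condition in (H2) allows us to apply the first part of Lemma 1(d) to every nonzero component of $F$. Hence
$$\|\Phi(x)\|\ge(1-3\eta)\delta>\varepsilon\qquad\text{for }x\in[l,u],\ \|x-\theta\|_\infty>\Gamma w.\tag{14}$$
By (5) and (H3), every feasible $\hat x$ with $\Psi(\hat x)\le\gamma\Psi(x^0)$ therefore satisfies $\|\hat x-\theta\|_\infty\le\Gamma w$. In particular, every accepted point does.

Fix the random seed, and let $\bar k\le c\delta^{-\nu}$ with $c$ from (H3). During the first $\bar k$ iterations, and until a point is accepted, the iterates, the trial points and the evaluations at these points do not depend on $\theta$. For each $k<\bar k$ and each of the $2^m$ possible bit strings, the $k$th call along this trajectory is thus a procedure as in Lemma 5. By a union bound, the probability that some point is accepted in these iterations is at most
$$C\,\bar k\,2^m3^{Nm}w^n.$$
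Choose the largest integer $\bar k\le c\delta^{-\nu}$ for which this is at most $1/2$.

If no point is accepted, then $x^0,\dots,x^{\bar k}\in\Omega$, and (14) gives $T_\varepsilon\ge\bar k+1$. Since $w=W\delta^{1/(p+1)}$, this is the asserted bound. Averaging over the seed shows that it holds with probability at least $1/2$ for some fixed $\theta$. □

Theorems 1, 2 and 3 combine to give our main result.

**Theorem 4.** *Let $(\mathcal F,\nu)$ be $(\mathcal M,4)$ or $(\mathcal C,3)$, and fix $m\ge2$. As $\varepsilon\to0$,*
$$\inf_{\text{A of budget }m}\ \ \sup_{F\in\mathcal F,\ x^0\in[l,u]}\mathbb E\,T_\varepsilon=\Theta\big(\varepsilon^{-\min\{\nu,\,n/(p+1)\}}\big).$$
*If $n\ge\nu(p+1)$, the supremum is $\Theta(\varepsilon^{-\nu})$ for every Algorithm A of budget $m$. If $n>\nu(p+1)$, this remains true for all budgets up to $c\log(1/\varepsilon)$, for some $c>0$.*

The logarithmic budget has the right order. The ellipsoid method with accuracy certificates [10] uses $O(\log(1/\zeta))$ evaluations, in fixed dimension, to find a feasible $x$ with $\langle F(y),x-y\rangle\le\zeta$ for all feasible $y$. Taking $y=x-R(x)/(2L+1)$ and using $\langle F(x),R(x)\rangle\ge\|R(x)\|^2$, we get $\|R(x)\|^2\le C\zeta$. So a single call of budget $C\log(1/\varepsilon)$ can reach residual $\varepsilon$ by itself.

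For the linearization method that motivated [6], a smaller dimension suffices.

**Proposition 4.** *Let $n\ge2p$, and suppose that Algorithm A returns only solutions of the problem linearized at $x^k$. Then the worst case of $T_\varepsilon$ over $F\in\mathcal M$ and $x^0\in[l,u]$ is $\Theta(\varepsilon^{-4})$.*

*Proof.* Use (10) with $\theta=0$, $\delta=2\varepsilon$ and $x^0\in X_0$. Suppose that a point $\hat x=x+d$ is accepted at an iterate $x\in D$. As in the proof of Theorem 3, $\|\hat x\|_\infty\le\Gamma w$. Thus $\hat x$ is an interior point, and $F(x)+F'(x)d=0$. The $z$-part of this equation reads
$$(f+\langle\nabla f,d^z\rangle)G+fG'd^z=0 .$$
By Lemma 3, the two terms are orthogonal. Hence $G'd^z=0$, and $d^z$ is a multiple of $G$. But then
$$\|z+d^z\|^2\ge r^2-\langle z,G\rangle^2=\kappa^2,$$
which is impossible for small $w$. So the first $c\delta^{-4}$ steps are gradient steps, and (14) gives the lower bound. The upper bound is Theorem 1. □

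We close with the scope of these results. The lower bounds use (3) only through the inequality $\Psi(\hat x)\le\gamma\Psi(x^0)$. They therefore persist if (3) is relaxed to the nonmonotone test $\Psi(\hat x)\le\gamma\max_{j\le k}\Psi(x^j)$. They do not cover rules that accept arbitrarily small relative decreases, or local solvers that keep a sequence of their own iterates across rejected calls. In particular, we make no claim about the PATH code itself, whose search differs from Algorithm 1. For Algorithm 1 with $n\ge4(p+1)$ and a bounded budget, a better worst-case order on $\mathcal M$ requires changing the test, the gradient step or the merit function.
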